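# Routing to a Single Expert Provably Learns Top-$k$ Separable Data in Quasi-polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A top-$k$ classifier is correct when the true label is among its $k$ guesses. If a linear score ranks the true label first with margin $\gamma$, the perceptron learns in polynomial time. If the score only ranks it among the first $k$, no comparable guarantee has been available, even for $k=2$. We study this problem through a routed model, in which a linear router keeps $O(k/\gamma)$ candidates and a kernel expert examines only those. The router alone is learned with $O(1/\gamma^2)$ mistakes. Together, the two parts predict with exactly $k$ guesses in time $(1/\gamma)^{O(\log(1/\gamma))}$ for every fixed $k$, up to factors polynomial in the input size. No kernel improves this exponent by more than a constant factor, and allowing $\gamma^{-1/2}$ guesses saves at most a factor of order $\log\log(1/\gamma)$. When $k$ grows, polynomial time is impossible with any $\mathrm{poly}(k)$ number of guesses. This holds unconditionally for statistical query algorithms, and for all algorithms under a subexponential Learning with Errors assumption.

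## 1 Introduction

Image classification, retrieval and recommendation are often evaluated by top-$k$ error, because several answers can be plausible while only one is recorded. The natural realizable model for this metric is *top-$k$ separability*: some linear score always places the recorded label among its $k$ highest.

Yang & Koyejo (2020) observed that ordinary separators can be found efficiently, and asked whether minimizing a surrogate loss likewise finds top-$k$ separators. They showed that cross entropy fails, and the losses they proved successful are nonconvex. The list perceptron of Moran et al. (2023) is efficient, but its analysis assumes that the true label is ranked *first*. To our knowledge, the only general method for top-$k$ separable data with margin $\gamma$ has been exhaustive search. This takes time $\exp(\tilde O(1/\gamma^2))$ after a random projection (Arriaga & Vempala, 2006). We therefore ask:

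> *Can top-$k$ separable data be learned efficiently, and how much do additional guesses help?*

Our starting point is the analysis of patch-level mixture-of-experts by Chowdhury et al. (2023). Their router is trained with a linear loss summed over patches. It need not rank the decisive patch first. It only needs enough capacity to keep that patch along with the few that resemble it, and a nonlinear expert finishes the task at a cost governed by this capacity. We apply this idea with candidate labels in place of patches, and without distributional assumptions. Our results are the following.

**1. A quasi-polynomial algorithm with exactly $k$ guesses.** A linear router of capacity $O(k/\gamma)$ drops the true label at most $16/\gamma^2$ times. A kernel expert shortens its list to $k$, with $\exp(O(k^2\log(2k)\log^2(2/\gamma)))$ mistakes. The cost of the expert is independent of the number of labels.

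**2. A matching lower bound for every kernel.** Already for $k=2$, every feature map and every Lipschitz convex loss require a predictor of quasi-polynomial norm. This remains true for lists of size up to $\gamma^{-1/2}$.

**3. Impossibility of polynomial time with short lists.** Although $O(k\log(2k)/\gamma^2)$ mistakes suffice with unlimited computation, no algorithm running in time polynomial in $k$, $1/\gamma$ and the input size learns with $\mathrm{poly}(k)$ guesses. We prove this for statistical queries (SQ) and under Learning with Errors (LWE), for hypotheses of any form.

## 2 Related Works

**Top-$k$ and list learning.** Surrogates for top-$k$ error were studied by Lapin et al. (2015), Yang & Koyejo (2020) and Finocchiaro et al. (2022). Their consistency over all measurable predictors does not bound running time. Charikar & Pabbaraju (2023) characterize list learnability statistically, and Brukhim et al. (2022) use a list to shrink the label space before learning. Our router update is a rescaling of the one in Moran et al. (2023). What is new is its guarantee when other labels outrank the true one.

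**Intersections of halfspaces.** Our expert uses the rational approximation of Newman (1964) and clears denominators as in Beigel et al. (1995). Klivans & Servedio (2008) applied these tools to intersections of halfspaces with a margin. Beygelzimer et al. (2019) applied them to bandit classification of top-1 separable data. In both problems the input determines the label, whereas here an adversary may choose among $k$ labels. Recent algorithms for intersections are subexponential in the dimension (Alman et al., 2026; Patel & Vempala, 2026), but are not quasi-polynomial in the margin.

**Lower bounds.** Our kernel lower bound draws on degree and sign-rank bounds for two halfspaces (O'Donnell & Servedio, 2010; Sherstov, 2013; Bun et al., 2019). It also uses the idea of turning matched moments into a spectral bound (Sherstov, 2011). Those results are closely related to our case of three labels, and the construction for long lists is new. Daniely et al. (2014) prove kernel lower bounds for agnostic binary classification.

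Theorem 4.5 is an elementary counterpart of the SQ bounds of Klivans & Sherstov (2007) and Tiegel (2024). Theorem 4.7 adapts constructions for noisy halfspaces (Daniely, 2016; Diakonikolas et al., 2022; Tiegel, 2023). We place all their errors on false labels, which makes the data top-$k$ separable.

## 3 Problem Formulation

An input $X=(x_1,\dots,x_n)$ consists of $n$ candidates in the unit ball of $\mathbb R^d$, and its label is an index $y\in[n]$. A predictor returns a list of at most $l$ indices and makes a mistake if $y$ is missing. The parameters $k\ge1$ and $\gamma\in(0,1]$ are known. We prove mistake bounds on arbitrary sequences and lower bounds for i.i.d. data.

### 3.1 Router and Expert Models

The **router** has a weight $\theta\in\mathbb R^d$. It returns the set $J$ of the $\min\{n,\lceil 6k/\gamma\rceil\}$ candidates with the largest $\langle\theta,x_j\rangle$.

The **expert** compares $K=k+1$ candidates at a time. Set $L=\lceil\log_2(4/\gamma)\rceil$, $\rho=\lceil\log_9(8K)\rceil$ and $\Delta=2\rho L$. Define the following polynomials of degree at most $\Delta$:

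$$N(\tau)=\prod_{a=0}^{L-1}(\tau+2^{-a})^{2\rho},\qquad g(t)=N(t+\tfrac\gamma4),\qquad Z(t)=g(t)+N(-t-\tfrac\gamma4).$$

For $f(t)=\sum_{a\le\Delta}f_at^a$, let $\psi_f(x)=\bigoplus_{a\le\Delta}f_a x^{\otimes a}$. For a tuple $A$ of $K$ candidates, renumbered as $x_1,\dots,x_K$, define

$$\Gamma(A,j)=\bigotimes_{(i,i'):\,i\ne i'}\psi_{f^{(j,i')}}\Big(\frac{x_i-x_{i'}}2\Big),\qquad \Psi(A,j)=\frac1K\sum_{i=1}^K\Gamma(A,i)-\Gamma(A,j),\tag{1}$$

where $f^{(j,i')}=g$ if $i'=j$, and $f^{(j,i')}=Z$ otherwise. An expert with weight $v$ gives candidate $j$ the score $\langle v,\Psi(A,j)\rangle$. These $K$ scores sum to zero.

### 3.2 Training Algorithm

Start with $\theta=0$ and $v=0$, and break ties by index. Each round has three steps.

**Step 1 (Routing).** Compute $J$.

**Step 2 (Elimination).** Start from $J$. While more than $k$ candidates remain, let $A$ be the first $K$ of them and remove the one with the lowest expert score. Output the survivors.

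**Step 3 (Update).** If $y\notin J$, set

$$\theta\leftarrow\theta+x_y-\frac1{|J|}\sum_{j\in J}x_j.$$

If $y$ was removed from a tuple $A$ in Step 2, set $v\leftarrow v+\Psi(A,y)$.

## 4 Theoretical Results

### 4.1 Key Findings At-a-glance

**(I) Spare capacity makes a linear router reliable.** In an average over $6k/\gamma$ routed candidates, the few that outrank the true label are outweighed by the rest.

**(II) Moderately longer lists give kernels little help.** For $k=2$, the required norm is quasi-polynomial from two guesses up to about $\gamma^{-1/2}$ guesses. With $\lceil12/\gamma\rceil$ guesses, a linear model suffices.

**(III) The obstacle for growing $k$ is computational.** Polynomially many examples suffice, but polynomial time does not.

**Table 1.** Complexity of learning top-$k$ separable data.

| Guesses | Learner | Complexity |
|---|---|---|
| $\lceil6k/\gamma\rceil$ | Router | at most $16/\gamma^2$ mistakes |
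| $k$ | Router and expert | $\exp(O(k^2\log(2k)\log^2(2/\gamma)))$ |
| $k$ | Unlimited computation | $O(k\log(2k)/\gamma^2)$ mistakes |
| below $\gamma^{-1/2}$, for $k=2$ | Any kernel | norm $\exp(\tilde\Omega(\log^2(1/\gamma)))$ |
| $k$ | Any SQ algorithm | $\gamma^{-\Omega(k)}$, for $\gamma\le k^{-4}$ |
| $\mathrm{poly}(k)$ | Any algorithm, under LWE | superpolynomial |

### 4.2 Data Model Assumptions and Rationale

Fix $w$ with $\|w\|\le1$. Call a candidate $j\ne y$ a *decoy* if

$$\langle w,x_j\rangle>\langle w,x_y\rangle-\gamma.$$

A sequence or distribution is **$(k,\gamma)$-separable** if, for a single $w$, every example has at most $k-1$ decoys. A decoy may outscore the true label by any amount.

**Rationale.** The usual multiclass model, with a weight matrix of Frobenius norm at most one, is the case $x_j=e_j\otimes x$. Conversely, our model is a multiclass problem with input $(x_1,\dots,x_n)/\sqrt n$, weight rows $e_j\otimes w/\sqrt n$ and margin $\gamma/n$. All our hard instances have $n\le1/\gamma$. The lower bounds therefore transfer to the usual model with margin $\gamma^2$.

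### 4.3 Main Theoretical Results

#### 4.3.1 Learning Guarantee of the Routed Model

**Lemma 4.1 (Discriminative property of the router).** *On every $(k,\gamma)$-separable sequence, $y\notin J$ in at most $16/\gamma^2$ rounds.*

**Theorem 4.2 (Learning with exactly $k$ guesses).** *On every $(k,\gamma)$-separable sequence, the algorithm of Section 3.2 makes at most*

$$M=\exp\big(O(k^2\log(2k)\log^2(2/\gamma))\big)$$

*mistakes. A round uses one selection of $J$ and $Md\cdot\mathrm{poly}(k/\gamma)$ further arithmetic operations.*

Selecting $J$ costs $O(nd)$, and this is the only dependence on $n$. The theorem thus also covers exponentially large structured label sets whose best-scoring elements can be listed efficiently.

For i.i.d. data, stop when a hypothesis survives $\lceil\epsilon^{-1}\ln((M+1)/\delta)\rceil$ consecutive examples. At most $M+1$ hypotheses occur, so the output has error at most $\epsilon$ with probability at least $1-\delta$.

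**Theorem 4.3 (Guarantee with unlimited computation).** *There is a learner using $k$ guesses that makes at most $16K\ln(4K)/\gamma^2$ mistakes on every $(k,\gamma)$-separable sequence.*

#### 4.3.2 Optimality of the Expert among Kernels

Consider any feature map $\Phi(X,j)$ into the unit ball of a Hilbert space. It may depend on all candidates jointly. Write $f_v(X)=(\langle v,\Phi(X,j)\rangle)_{j\in[n]}$.

Call a loss $\ell$ *admissible* if each $\ell(\cdot,y):\mathbb R^n\to\mathbb R$ is convex and 1-Lipschitz in the sup norm, and

$$\ell_0=\min_{f\in\mathbb R^n}\frac1n\sum_y\ell(f,y)$$

is attained. With uniform labels, $\ell_0$ is the best loss achievable while ignoring the input.

**Theorem 4.4 (Lower bound for every kernel).** *There is an absolute constant $c>0$ with the following property. Let $\gamma$ be sufficiently small and $3\le n\le\gamma^{-1/2}$. For some $d\le\gamma^{-2}$, every $\Phi$ and every admissible $\ell$, there is a $(2,\gamma)$-separable distribution with uniform labels such that, for all $v$,*

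$$\mathbb E\,\ell(f_v(X),y)\ \ge\ \ell_0-\varepsilon\|v\|,\qquad \varepsilon=\exp\Big(-\frac{c\,\ln^2(1/\gamma)}{\ln\min\{n,\ln(1/\gamma)\}}\Big).$$

For example, take $\ell(f,y)=\frac12\max\{0,\,1-f_y+\frac1n\sum_jf_j\}$, for which $\ell_0=\frac12$. Zero loss only asks that the true label score one unit above the average, which is enough to discard a single label. Even this requires $\|v\|\ge1/(2\varepsilon)$.

Conversely, average the features (1) over all triples containing a candidate and normalize them. By Lemma E.1, this gives zero loss with norm $\exp(O(\log^2(1/\gamma)))$. The exponent is therefore tight for constant $n$, and tight up to a factor $O(\log\log(1/\gamma))$ throughout the stated range.

#### 4.3.3 Lower Bounds for General Learners

An SQ algorithm (Kearns, 1998) asks for expectations of functions $\phi(X,y)\in[-1,1]$ and receives them to within a tolerance $\tau$. Call a family of distributions **$\tau$-hard** for $l$ guesses if the following holds. Every algorithm making at most $1/\tau$ queries of tolerance $\tau$ has, for some member and some legal answers, error at least $1-l/n-\tau$ with probability at least $1/2$. A random list has error $1-l/n$.

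**Theorem 4.5 (Exactly $k$ guesses).** *Let $k\ge3$ be odd, let $b\ge k^2$ be an integer, and put $\gamma=b^{-2}$ and $\tau=\gamma^{k/16}$. If $\tau\le1/16$, the $(k,\gamma)$-separable distributions with $n=k+1$ and $d=b+1$ are $\tau$-hard for $k$ guesses.*

So the exponent in Theorem 4.2 must grow polynomially with $k$ for SQ learners. The next result allows much longer lists. Its second part uses the following assumption.

**Assumption 4.6 (Subexponential LWE with short secrets).** For every constant $C$, there are an odd modulus $p$ with $m^C\le p\le\mathrm{poly}(m)$ and a distribution of integer errors $|e|\le p/m^C$ with the following property. For a uniform secret $s\in\{\pm1\}^{m-1}$ and large $m$, no algorithm running in time $2^{m^{2/3}}$ distinguishes samples $(a,\langle a,s\rangle+e\bmod p)$, with $a$ uniform, from uniform samples with advantage $1/2$.

Standard LWE reduces to LWE with binary secrets at a logarithmic cost in dimension (Brakerski et al., 2013; Micciancio, 2018).

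**Theorem 4.7 (Longer lists).** *Let $k$ be sufficiently large, $k\le l\le2^{k/10}$ and $n=2l$. There are $\gamma$ and $d$ with*

$$\ln(1/\gamma)=O\big(\sqrt{k\log l}\,\log k\big),\qquad n,d\le1/\gamma,$$

*for which the following hold.*

*(i) The $(k,\gamma)$-separable distributions are $2^{-k/4}$-hard for $l$ guesses.*

*(ii) Suppose Assumption 4.6 holds and $l=k^C$ for a fixed integer $C\ge1$. No learner whose training and prediction take time $\mathrm{poly}(n,d,k,1/\gamma)$ achieves error at most $1/4$ with probability $2/3$ on all these distributions.*

For every fixed $\delta>0$, the bound in (i) is superpolynomial in $1/\gamma$ even when $l$ is as large as $2^{k^{1-\delta}}$.

## 5 Conclusion

A linear router learns top-$k$ separable data in polynomial time with $O(k/\gamma)$ guesses. Adding one expert reduces the list to $k$ in quasi-polynomial time for fixed $k$, which is optimal among kernels. Under Assumption 4.6, no fully polynomial algorithm exists with $\mathrm{poly}(k)$ guesses.

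We have not determined the smallest list size that permits polynomial time, nor whether a non-kernel method can be polynomial for fixed $k$. A polynomial online algorithm for $k=2$ would learn intersections of two halfspaces with a margin (Appendix H), which is a long-standing open problem.

## Appendix A: Preliminaries

We write $\delta_x$ for a point mass and $\chi_S(z)=\prod_{i\in S}z_i$. For a distribution $\mu$ on a sign cube, $\hat\mu(S)=\mathbb E_\mu\chi_S$. Symbols introduced within a proof are local to it.

A tuple of $K$ candidates containing $y$ has $k$ other members, and at most $k-1$ of them are decoys. Hence it contains an $i$ with

$$\langle w,x_y-x_i\rangle\ge\gamma.\tag{2}$$

## Appendix B: Proof Sketch

**Step 1 (Routing).** Averaging over $J$ dilutes the decoys, so each router update correlates with $w$.

**Step 2 (Elimination).** By (2), it is safe to remove the member of a tuple that $w$ scores lowest. A rational function identifies that member. Clearing its denominators gives the features (1).

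**Step 3 (Kernel lower bound).** We construct scores with at most one decoy whose low moments are nearly those of i.i.d. positive scores. Negative values can imitate positive ones up to the sign of each monomial, and one positive coordinate repairs that sign.

**Step 4 (General lower bounds).** A polynomial is always positive on a pseudorandom distribution and rarely positive on uniform inputs. The true candidate is drawn from the former and all others from the latter.

## Appendix C: Proof of Lemma 4.1

Suppose $y\notin J$, so that $|J|\ge6k/\gamma$. Let $h=x_y-\frac1{|J|}\sum_{j\in J}x_j$. Then $\|h\|\le2$, and $\langle\theta,h\rangle\le0$ by the choice of $J$.

The quantity $\langle w,x_y-x_j\rangle$ is at least $-2$ for a decoy and at least $\gamma$ otherwise. Thus

$$\langle w,h\rangle\ge\gamma-\frac{(2+\gamma)(k-1)}{|J|}\ge\frac\gamma2.$$

Lemma G.1 bounds the number of updates by $16/\gamma^2$. ∎

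## Appendix D: Proofs of Theorems 4.2–4.5 and 4.7

### D.1 Proof of Theorem 4.2

Every mistake updates either the router or the expert, and Lemma 4.1 bounds the router updates.

If $y$ is removed from $A$, it has the lowest of $K$ scores that sum to zero. Hence $\langle v,\Psi(A,y)\rangle\le0$. By Lemmas E.1 and G.1, the number of expert updates is at most

$$16K^2\big((\Delta+1)\,16^\Delta\,4^{L\Delta}\big)^{kK}=\exp(O(k^2\rho L^2)).$$

Store $v$ as the list of its updates. We have

$$\langle\psi_f(x),\psi_{f'}(x')\rangle=\sum_af_af'_a\langle x,x'\rangle^a,$$

and inner products multiply over tensor factors. So an inner product of two features (1) costs $d\cdot\mathrm{poly}(k,\Delta)$ operations. Step 2 performs at most $\lceil6k/\gamma\rceil$ eliminations, each using at most $KM$ such inner products. ∎

### D.2 Proof of Theorem 4.3

We use weighted majority (Littlestone & Warmuth, 1994) with the prior $\mathcal N(0,\sigma^2I_d)$, where $\sigma^2=\gamma^2/(8\ln(4K))$. Each $v\in\mathbb R^d$ starts with weight $\omega(v)=1$. On a tuple, it votes for the member minimizing $\langle v,x_j\rangle$.

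Run Step 2 on all $n$ candidates, removing the member with the largest weighted vote. If $y$ is removed, halve the weight of every $v$ that voted for its removal. Let $W$ be the prior expectation of $\omega$. After $M$ mistakes,

$$\ln W\le M\ln\Big(1-\frac1{2K}\Big)\le-\frac M{2K}.$$

Now draw $v\sim\mathcal N(w,\sigma^2I_d)$. By (2), it votes to remove $y$ from a given tuple with probability at most $e^{-\gamma^2/(8\sigma^2)}=1/(4K)$. The KL divergence of this distribution from the prior is at most $1/(2\sigma^2)$. Changing measure and applying Jensen's inequality gives

$$\ln W\ge-\frac M{4K}-\frac1{2\sigma^2}.$$

Therefore $M\le2K/\sigma^2=16K\ln(4K)/\gamma^2$. ∎

### D.3 Proof of Theorem 4.4

Let $\Lambda=\ln(1/\gamma)$, and set

$$H=\min\{n,\lceil\Lambda^2\rceil\},\quad q=48H,\quad D=\Big\lfloor\frac{\Lambda}{16\ln q}\Big\rfloor,\quad B=q^{2D},\quad R=nB,\quad m=4RB.$$

For small $\gamma$ we have $D\ge1$. Consequently $D\ge\Lambda/(32\ln q)$ and $\gamma^{-1/16}\le B\le\gamma^{-1/8}$. Take $P$, $Q$ and $\eta$ from Lemma F.1.

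**The distributions.** Define $\mu_y$ on $(\{\pm1\}^m)^n$ as follows. Draw $u_y\sim P$ and, independently, $(u_j)_{j\ne y}\sim Q$. Then draw each block $\xi_j$ independently and uniformly among the sign vectors with coordinate sum $4u_j$. Define $\mu_0$ in the same way from $u\sim P^{\otimes n}$.

For $s\in\{\pm1\}^{nm}$, the distribution $\mathcal D_s$ draws $y$ uniformly, draws $\xi\sim\mu_y$, and sets $z=s\odot\xi$, the coordinatewise product. Candidate $x_j$ equals $z_j/\sqrt m$ on block $j$ and zero elsewhere. The dimension is $nm\le4\gamma^{-5/4}\le\gamma^{-2}$.

For $w=s/\sqrt{nm}$, candidate $j$ has score $4u_j/(m\sqrt n)$. We have $u_y\ge1$, and $u_j\le-1$ for all but at most one $j\ne y$. So $\mathcal D_s$ is $(2,\gamma)$-separable, because

$$\frac8{m\sqrt n}=\frac2{n^{3/2}B^2}\ge\gamma.$$

**Fourier coefficients.** For $S=(S_1,\dots,S_n)$ and $y\in\{0,\dots,n\}$, the notation of Lemma F.2 gives

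$$\hat\mu_y(S)=\mathbb E\prod_j\mathcal K_{|S_j|}(u_j).$$

Suppose $\min\{|S_j|,m-|S_j|\}\le D$ for every $j$. Then each factor agrees on the integers of $[-R,R]$ with a polynomial of degree at most $D$, and is bounded by one there. Lemma F.1 gives $|\hat\mu_y(S)-\hat\mu_0(S)|\le\eta$.

Otherwise, Lemma F.2 bounds both coefficients in absolute value by $(3/B)^{D/2}$. In either case,

$$|\hat\mu_y(S)-\hat\mu_0(S)|\le\eta+2(3/B)^{D/2}\le\varepsilon.\tag{3}$$

The last inequality holds for a small enough $c$, since $\eta\le e^{-\Lambda^2}$ and $\ln q=O(\ln\min\{n,\Lambda\})$.

**The loss.** Let $f^*$ attain $\ell_0$. By the sum rule for subgradients, there are $h_y\in\partial\ell(f^*,y)$ with $\sum_yh_y=0$. The Lipschitz condition gives $\|h_y\|_1\le1$. Define

$$\phi_y(z)=\sum_jh_{y,j}\Phi(X,j),$$

so that $\|\phi_y\|\le1$ and $\sum_y\phi_y=0$. By convexity and the uniformity of $y$,

$$\mathbb E_{\mathcal D_s}\ell(f_v(X),y)\ge\ell_0+\langle v,\mathbb E_{\mathcal D_s}\phi_y(z)\rangle.\tag{4}$$

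Expand $\phi_y=\sum_S\hat\phi_y(S)\chi_S$. Since $\sum_y\hat\phi_y(S)=0$,

$$\mathbb E_{\mathcal D_s}\phi_y(z)=\sum_S\chi_S(s)\,\frac1n\sum_y\hat\phi_y(S)\big(\hat\mu_y(S)-\hat\mu_0(S)\big).$$

Parseval's identity, Jensen's inequality and (3) show that the squared norm of this vector, averaged over uniform $s$, is at most

$$\frac{\varepsilon^2}n\sum_y\sum_S\|\hat\phi_y(S)\|^2\le\varepsilon^2.$$

Choose an $s$ for which the norm is at most $\varepsilon$, and apply (4). ∎

### D.4 Proof of Theorem 4.5

Index the labels by $0,\dots,k$. Draw $z\in\{0,1\}^b$ uniformly and set

$$x_j=\frac{(j^2,\,-2jz)}{k^2+2k\sqrt b}.$$

For a set $S\subseteq[b]$ of size $k$, let $t=\sum_{i\in S}z_i$. Draw $y$ uniformly among the labels whose parity differs from that of $t$.

Under $w=(1,\mathbf 1_S)/\sqrt{k+1}$, label $j$ has score

$$\frac{(j-t)^2-t^2}{(k^2+2k\sqrt b)\sqrt{k+1}}.$$

The denominator is at most $3b\sqrt{k+1}\le b^2$. Since $y\ne t$, label $t$ is not a decoy, and the distribution is $(k,\gamma)$-separable.

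Relative to independent uniform $z$ and $y$, the density is $1-(-1)^{y+t}$. The functions $(-1)^{y+t}$ are orthonormal as $S$ varies. There are $\binom bk\ge b^{k/2}=\tau^{-4}$ of them, so Lemma G.2 applies with $C_0=1$. ∎

### D.5 Proof of Theorem 4.7

Put $m=k$, $\beta=1/(20n)$ and $T=\lceil\sqrt{m\ln(40n)/2}\rceil$. For large $k$ we have $T\le m$.

Let $p\ge20n$ be odd, and represent $\mathbb Z_p$ by the integers in $(-p/2,p/2)$. For $s\in\{\pm1\}^m$ and $z\in\mathbb Z_p^m$, write $t=\langle s,z\rangle/p$, computed over the reals. Define

$$h(t)=\prod_{j=-T}^{T-1}(t-j-2\beta)(t-j-1+2\beta).$$

The $j$-th quadratic factor is nonpositive exactly on $[j+2\beta,\,j+1-2\beta]$, and these intervals are disjoint. This has two consequences.

**(a)** If $t$ is within $\beta$ of any integer, then $h(t)\ge\beta^24^{-T}$. Indeed, all quadratic factors are positive. Every linear factor has absolute value at least $\beta$, and all but at most two have absolute value at least $1/2$.

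**(b)** If $z$ is uniform, then $\Pr[h(t)>0]\le1/(2n)$. Indeed, $h(t)>0$ requires $|t|>T$ or $\mathrm{dist}(t,\mathbb Z)<2\beta$. The first event has probability at most $2e^{-2T^2/m}\le1/(20n)$ by Hoeffding's inequality. The second has probability at most $4\beta+1/p\le1/(4n)$, because $\langle s,z\rangle\bmod p$ is uniform.

**The instance.** Let $r$ range over the $2T$ roots of $h$, and set

$$x(z)=\Big(\frac{(z/p,\,1)}m\Big)^{\otimes2T},\qquad w_s=\bigotimes_r\frac{(s,\,-r)}{2m}.$$

Both have norm at most one, and $\langle w_s,x(z)\rangle=h(t)/(2m^2)^{2T}$. Take

$$\gamma=\beta^2(4m^2)^{-2T},\qquad d=(m+1)^{2T}.$$

These satisfy the bounds in the theorem.

Let $P_s$ be any distribution under which $t$ is always within $\beta$ of an integer. Define $\mathcal D_s$ by drawing $y$ uniformly, $z_y\sim P_s$, and the other $z_j$ independently and uniformly. The candidates are $x_j=x(z_j)$.

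By (a), the true candidate scores at least $\gamma$, so every decoy has positive score. By (b), the probability of $k$ or more decoys is at most $\binom nk(2n)^{-k}\le2^{-k}$. Conditioning on fewer than $k$ decoys gives a $(k,\gamma)$-separable distribution $\mathcal D'_s$ within total variation distance $2^{-k}$ of $\mathcal D_s$.

Let $\mathcal D_0$ be the distribution in which $z_y$ is also uniform. Under $\mathcal D_0$, the label is independent of the input.

**Part (i).** Choose a prime $p\in[20n,40n]$, and let $P_s$ be uniform on $\{z:\langle s,z\rangle\equiv0\bmod p\}$. The density of $\mathcal D_s$ relative to $\mathcal D_0$ is $1+f_s$, where

$$f_s=p\cdot\mathbf 1[\langle s,z_y\rangle\equiv0]-1.$$

The $2^{k-1}$ sign vectors with $s_1=1$ are pairwise linearly independent over $\mathbb F_p$. Their functions $f_s$ are therefore orthogonal, with squared norm $p-1\le80\cdot2^{k/10}$. For large $k$, Lemma G.2 applies with $\tau=2^{-k/4}$.

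**Part (ii).** Use Assumption 4.6 with exponent $C+1$. For large $k$, we have $p\ge20n$ and $|e|/p\le\beta$. An LWE sample $z$ with secret $s'$ satisfies $\langle(s',-1),z\rangle\equiv-e\pmod p$. Its distribution is thus a valid $P_s$ for $s=(s',-1)$.

Suppose the learner exists. Given challenge samples, build examples by inserting each sample at a uniform position $y$ among fresh uniform vectors. Run the learner up to its time bound and test it on 1000 fresh examples, counting invalid outputs as errors. Accept if the test error is at most $3/8$. This takes time $\exp(O(\sqrt k\log^{3/2}k))<2^{m^{2/3}}$.

In the LWE case, the $2^{o(k)}$ examples are jointly within total variation distance $o(1)$ of samples from $\mathcal D'_s$. By Hoeffding's inequality, we accept with probability at least $0.6$. In the uniform case, every predictor has error at least $1-l/n=1/2$, and we accept with probability at most $0.01$. This contradicts Assumption 4.6. ∎

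## Appendix E: Lemma Used to Prove Theorem 4.2

**Lemma E.1.** *Let $V=\big(\bigoplus_{a\le\Delta}w^{\otimes a}\big)^{\otimes kK}$. Then $\|V\|^2\le(\Delta+1)^{kK}$ and $\|\Psi(A,j)\|\le2\cdot4^{\Delta kK}$. For every tuple $A$ containing the true label,*

$$\langle V,\Psi(A,y)\rangle\ge\frac{2^{-L\Delta kK}}{2K}.$$

*Proof.* The bound on $V$ follows from $\|w\|\le1$. The absolute values of the coefficients of $g$, or of $Z$, sum to at most $2(9/4)^\Delta\le4^\Delta$. Each of the $kK$ tensor factors in (1) therefore has norm at most $4^\Delta$, which gives the bound on $\Psi$.

For $\tau\in[\gamma/4,2]$, some $b\in\{1,2^{-1},\dots,2^{1-L}\}$ lies in $[\tau/2,2\tau]$. For this $b$, the ratio $|b-\tau|/(b+\tau)$ is at most $1/3$. For every other $b$ it is at most one. Hence

$$0\le N(-\tau)\le9^{-\rho}N(\tau)\le\frac{N(\tau)}{8K}.$$

It follows that $c(t)=g(t)/Z(t)$ lies in $[0,1]$ and satisfies

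$$c(t)\ge1-\frac1{8K}\ \text{ on }[0,1],\qquad c(t)\le\frac1{8K}\ \text{ on }[-1,-\gamma/2].$$

Also, $Z(t)\ge N(|t+\gamma/4|)\ge2^{-L\Delta}$.

Write $t_{ij}=\langle w,x_i-x_j\rangle/2$. Then $\langle V,\Gamma(A,j)\rangle=U G_j$, where

$$U=\prod_{i\ne i'}Z(t_{ii'})\ge2^{-L\Delta kK},\qquad G_j=\prod_{i\ne j}c(t_{ij})\ge0.$$

For the member $j$ with the lowest score under $w$, every $t_{ij}$ is nonnegative, so $G_j\ge1-k/(8K)\ge7/8$. By (2), $G_y\le1/(8K)$. Therefore $\frac1K\sum_jG_j-G_y\ge1/(2K)$, and multiplying by $U$ completes the proof. ∎

## Appendix F: Lemmas Used to Prove Theorem 4.4

**Lemma F.1 (Matching moments with one decoy).** *Let $n\ge2$ and $D,H\ge1$ be integers, and put $q=48H$ and $R=nq^{2D}$. Let $\mathcal G$ be the set of nonzero integers in $[-R,R]$. There are distributions $P$ on $\{1,\dots,R\}$ and $Q$ on $\mathcal G^{n-1}$ with the following properties.*

1. *Every point in the support of $Q$ has at most one positive coordinate.*
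2. *For every polynomial $f$ of degree at most $D$ in each variable,*
$$|\mathbb E_Qf-\mathbb E_{P^{\otimes(n-1)}}f|\le\eta\max_{\mathcal G^{n-1}}|f|,$$
*where $\eta=0$ if $H\ge n$, and $\eta=e^{-H}$ otherwise.*

*Proof.* We first choose points on which each moment is dominated by a single point. We then correct the signs of a product measure.

**The points.** Put $r_0=\pi_0=1$, and for $1\le a\le D$ put

$$r_a=nq^{2a},\qquad\pi_a=q^{-a^2}/n.$$

Note that $\sum_{a\ge1}\pi_a\le2/(qn)$. For $0\le a,b\le D$, let $M_b=\pi_br_b^b$ and $A_{ba}=\pi_ar_a^b/M_b$. For $a,b\ge1$,

$$A_{ba}=q^{-(a-b)^2},\qquad A_{0a}=\pi_a,\qquad A_{b0}=n^{1-b}q^{-b^2}.$$

So $A$ has unit diagonal, and its off-diagonal row sums are at most $3/q$. By the Neumann series, $A$ is invertible and the absolute row sums of $A^{-1}$ are at most 2.

For $c\in\mathbb R^{D+1}$, define the signed measures

$$[c]_\pm=\sum_ac_a\pi_a\delta_{\pm r_a}.$$

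The $b$-th moment of $[c]_\pm$ is $(\pm1)^bM_b(Ac)_b$.

**The positive distribution.** Let $S=\mathrm{diag}((-1)^a)$. The measures

$$\sigma=[S\mathbf 1]_-\qquad\text{and}\qquad\tilde P=[A^{-1}SAS\mathbf 1]_+$$

have the same moments of orders $0,\dots,D$. Moreover, $\tilde P$ is positive, because

$$\|A^{-1}SAS\mathbf 1-\mathbf 1\|_\infty=\|A^{-1}(SAS-A)\mathbf 1\|_\infty\le12/q<1.$$

Their common total mass $\zeta$ is at least $1-2/(qn)$, so $\zeta^{n-1}\ge1/2$. Set $P=\tilde P/\zeta$.

**Corrections with zero moments.** For odd $a$, define $v^{(a)}_b=(1+(-1)^b)A_{ba}$ and $c^{(a)}=A^{-1}v^{(a)}$. Since $v^{(a)}_b$ vanishes for odd $b$, the measure

$$\nu_a=\pi_a(\delta_{r_a}+\delta_{-r_a})-[c^{(a)}]_-$$

has zero moments of orders $0,\dots,D$.

Let $\kappa_b=\sum_{a\text{ odd}}|c_b^{(a)}|$. Only off-diagonal entries of $A$ occur in the vectors $v^{(a)}$, so $\sum_{a\text{ odd}}v_b^{(a)}\le6/q$. This gives $\kappa_b\le12/q$.

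Row zero of $Ac^{(a)}=v^{(a)}$ reads $c_0^{(a)}=2\pi_a-\sum_{b\ge1}\pi_bc_b^{(a)}$. It yields the sharper bound

$$\kappa_0\le\Big(2+\frac{12}q\Big)\frac2{qn}\le\frac6{qn}.$$

**Correcting the product.** For $\mathbf a\in\{0,\dots,D\}^{n-1}$, write $|\mathbf a|=\sum_ja_j$ and $\pi_{\mathbf a}=\prod_j\pi_{a_j}$. When $|\mathbf a|$ is odd, let $i$ be the first coordinate with $a_i$ odd. Let $\nu_{\mathbf a}$ be the product measure with factor $\nu_{a_i}$ in coordinate $i$ and factor $\pi_{a_j}\delta_{-r_{a_j}}$ in each coordinate $j\ne i$. Define

$$\tilde Q=\sigma^{\otimes(n-1)}+2\sum_{|\mathbf a|\text{ odd}}\nu_{\mathbf a}.$$

Every polynomial $f$ as in the statement has the same integral under $\tilde Q$ as under $\tilde P^{\otimes(n-1)}$. Points in the support of $\tilde Q$ have at most one positive coordinate. Those with a positive coordinate have positive mass.

It remains to examine the points $(-r_{b_1},\dots,-r_{b_{n-1}})$. The measure $\sigma^{\otimes(n-1)}$ contributes $(-1)^{|\mathbf b|}\pi_{\mathbf b}$. The atoms $\pi_a\delta_{-r_a}$ in the corrections contribute $2\pi_{\mathbf b}$ exactly when $|\mathbf b|$ is odd. These contributions sum to $\pi_{\mathbf b}$ in both cases.

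The terms $[c^{(a)}]_-$ contribute at most $2\pi_{\mathbf b}\sum_i\kappa_{b_i}$ in absolute value, since $\mathbf a$ must agree with $\mathbf b$ outside the corrected coordinate. If $\mathbf b$ has $t$ nonzero entries, its mass is therefore at least

$$\pi_{\mathbf b}\Big(1-\frac{24(t+1)}q\Big)=\pi_{\mathbf b}\Big(1-\frac{t+1}{2H}\Big).$$

This is nonnegative for $t\le H$. Hence the total negative mass $\alpha$ of $\tilde Q$ is zero if $H\ge n$. In general,

$$\alpha\le\sum_{t>H}\binom{n-1}t\Big(\frac2{qn}\Big)^t\frac{t+1}2\le\sum_{t>H}24^{-t}\le\frac{e^{-H}}4.$$

Let $Q$ be the positive part of $\tilde Q$, normalized to have mass one. Then

$$\big\|Q-\tilde Q/\zeta^{n-1}\big\|_1\le2\alpha/\zeta^{n-1}\le4\alpha\le\eta,$$

which proves the second property. ∎

**Lemma F.2 (Fourier coefficients of a slice).** *Use the parameters of Appendix D.3. For an integer $u$ with $|u|\le R$, let $\xi\in\{\pm1\}^m$ be uniform subject to $\sum_i\xi_i=4u$. Write $\mathcal K_r(u)=\mathbb E\chi_S(\xi)$, where $|S|=r$. Then $\mathcal K_r$ agrees on these integers with a polynomial of degree at most $\min\{r,m-r\}$. If $\min\{r,m-r\}>D$, then*

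$$|\mathcal K_r(u)|\le(3/B)^{D/2}.$$

*Proof.* The number of negative coordinates is $m/2-2u$, which is even. Thus $\mathcal K_r=\mathcal K_{m-r}$, and we may assume $r\le m/2$.

By symmetry, $\mathcal K_r(u)=\binom mr^{-1}\sum_{|S|=r}\chi_S(\xi)$. Every power sum of the coordinates of $\xi$ equals $4u$ or $m$. Newton's identities then show that $\mathcal K_r$ is a polynomial in $u$ of degree at most $r$.

To generate $\xi$, choose $4|u|$ coordinates uniformly and give them the sign of $u$. Match the remaining coordinates uniformly at random, and give each pair opposite signs in a random order. Given the matching, $\chi_S(\xi)$ has mean zero if some pair crosses the boundary of $S$.

Reveal the status of the elements of $S$ one at a time. As long as no crossing has appeared, all $m-r\ge m/2$ outside coordinates remain unrevealed. The next element is therefore unmatched with probability at most $8R/m=2/B$. It is matched within $S$ with probability at most $r/m$. At least $r/2$ steps are needed to exhaust $S$, so

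$$|\mathcal K_r(u)|\le(2/B+r/m)^{r/2}.$$

If $D<r\le4R$, this is at most $(3/B)^{D/2}$. If $r>4R$, it is at most $(3/4)^{2B}\le B^{-D/2}$, where we used $B\ge48^2$ and $D\le\ln B$. ∎

## Appendix G: Auxiliary Lemmas

Both lemmas are standard. The first is the perceptron convergence argument, and the second is the orthogonality argument for statistical queries.

**Lemma G.1.** *Suppose $v$ starts at zero and is updated by $v\leftarrow v+h$. Suppose each update satisfies $\langle v,h\rangle\le0$, $\|h\|\le R$ and $\langle V,h\rangle\ge\mu>0$ for a fixed $V$. Then there are at most $(R\|V\|/\mu)^2$ updates.*

*Proof.* After $M$ updates, $\|v\|^2\le MR^2$ and $\langle V,v\rangle\ge M\mu$. Apply the Cauchy–Schwarz inequality. ∎

**Lemma G.2.** *Let $y$ be uniform and independent of $X$ under $\mathcal D_0$. Suppose $\mathcal D_1,\dots,\mathcal D_F$ have densities $1+f_s$ relative to $\mathcal D_0$, where the $f_s$ are orthogonal and $\|f_s\|_2^2\le C_0$. Let $\mathcal D'_s$ be within total variation distance $\tau/4$ of $\mathcal D_s$, where $\tau\le1$. If $F\tau^3\ge16C_0$, the family $\{\mathcal D'_s\}$ is $\tau$-hard for every list size.*

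*Proof.* By Bessel's inequality, a query $\phi$ satisfies $|\langle\phi,f_s\rangle|>\tau/2$ for at most $4C_0/\tau^2$ indices $s$. For every other $s$, its expectations under $\mathcal D_0$ and $\mathcal D'_s$ differ by at most $\tau$.

Fix the learner's randomness and answer its queries according to $\mathcal D_0$. Treat the error indicator of its output as one more query, for a total of at most $2/\tau$. All answers are legal for $\mathcal D'_s$ except for at most $8C_0/\tau^3\le F/2$ indices.

The output has error at least $1-l/n$ under $\mathcal D_0$. It therefore has error at least $1-l/n-\tau$ under each remaining $\mathcal D'_s$. Averaging over the learner's randomness gives one $s$ for which this happens with probability at least $1/2$. ∎

## Appendix H: Relation to Intersections of Two Halfspaces

Let $w_1,w_2$ be unit vectors. Suppose every point $z$ satisfies $\|z\|\le1$ and $|\langle w_i,z\rangle|\ge\sqrt2\gamma$ for $i=1,2$. Present the candidates $(z,0)$, $(0,z)$ and $0$ to an online learner that outputs two guesses. Predict that $z$ lies in both halfspaces exactly when the third candidate is omitted.

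When this prediction is wrong, give the omitted candidate to the learner as the true label. Otherwise, discard the round.

Under $w=(w_1,w_2)/\sqrt2$, each supplied label outscores some other candidate by at least $\gamma$. The supplied sequence is therefore $(2,\gamma)$-separable, and the list learner errs on all of it. Its mistake bound is thus also a mistake bound for the intersection.
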